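# Sharp convergence conditions for projection methods for a system of general nonconvex variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-step projection method of Wen, Long and Gong for a system of general nonconvex variational inequalities in a Hilbert space. The increments of the two operators are described by compact sets $A,B\subset\mathbb C$, and the known contraction conditions place the product $AB$ in a disk. We show that it suffices for $AB$ to lie inside a parabola, provided that the dependence on the second variables is weak enough, the first relaxation parameters are small and nonsummable, the second tend to one, and the projected points stay where the projection is regular. The last proviso is automatic on convex sets. In the worst case over the operator class, the parabola is exactly the threshold for uniqueness, and a disk is exactly the threshold for dispensing with small steps. We also give a variant with averaged projections which needs no assumption on the position of the iterates. It converges from every initial point, on any closed set, whenever the system is solvable.

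**MSC:** 47J20; 47J25; 49J40.

**Keywords:** system of nonconvex variational inequalities, projection methods, uniformly prox-regular set, scaled relative graph, sharp conditions.

## 1 Introduction

A standard way to solve a variational inequality is to rewrite it as a fixed point equation for a projection and to iterate. For systems of two inequalities on a convex set, this approach was developed by Verma [2], Huang and Noor [3], Ceng et al. [4], and Noor and Noor [5].

Uniformly prox-regular sets [6] allow the approach to be carried beyond convexity. The projection onto an $r$-prox-regular set is Lipschitz with constant $\delta=r/(r-r')$ at points within distance $r'<r$ of the set. Wen, Long and Gong [1, Theorem 4.1] used this constant to obtain convergence of a two-step method when each of the two steps is a contraction. Ansari and Balooee [7] corrected the fixed point formulation of a closely related system and proved existence, uniqueness and convergence for a regularized version. Further extensions appear in [8,9]. Benhadid [10] addressed the misuse of Lipschitz continuity "in the first variable" in [5], which also occurs in [1]. To our knowledge, the parameter conditions in this literature come from norm estimates that make the iteration contractive or nonexpansive, and the exact range of admissible parameters has not been determined.

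In this article we determine that range for the method of [1]. We introduce a parabola condition (P) and a stronger disk condition (D), both implied by the hypotheses of [1].

* Under (P), the system has at most one solution. The method of [1] converges to it if $\alpha_n$ is small and nonsummable, $\beta_n\to1$, and the projected points remain where the projection is regular. The iteration map may be far from nonexpansive, and the operators may depend on both variables. Under (D), the $\alpha_n$ need not be small (Theorem 4.1).
* Neither condition can be weakened for the class of operators considered. If (P) fails, some system in the class has two solutions. If only (D) fails, some run with unit steps does not converge (Theorem 4.2).
* The restriction on the projected points disappears if each projection is replaced by an average of projections. For systems that are solvable with some slack, a fixed number of projections per step gives linear convergence from every initial point (Theorem 4.1).

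The conclusions are new to us even for convex sets. For Verma's system, (P) becomes one explicit quadratic inequality (Theorem 4.4).

Several tools are borrowed. The sets $A,B$ are bounds on scaled relative graphs in the sense of Ryu, Hannah and Yin [11]. Such graphs were used for tightness proofs in [12] and for well-posedness of feedback loops, including cyclic ones, in [13]. Our angle estimate is akin to the secant condition for those loops. Our Lyapunov function modifies Fukushima's regularized gap function [14]; see Hough [15] for recent work on a related averaged iteration for monotone problems on convex sets. The extension of the projection is a regularization of Lasry–Lions type [16], and the averaging estimate follows Blackwell's argument [17].

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty and closed, and $\Omega$ is a closed convex set containing $K$. We write $d_K$ for the distance to $K$ and $P_K(w)$ for the set of points of $K$ nearest to $w$. We fix
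$$\kappa\in[0,1),\qquad \sigma=1-\kappa .$$

**Definition 2.1.** A vector $\xi$ is a *proximal normal* to $K$ at $p$ if $p\in P_K(p+t\xi)$ for some $t>0$. The set $K$ is *$r$-prox-regular* if all such $p,\xi$ satisfy
$$\langle\xi,v-p\rangle\le\frac{\|\xi\|}{2r}\|v-p\|^2,\qquad\forall v\in K.$$
In that case every $w$ with $d_K(w)<r$ has a unique nearest point in $K$ [6].

Let $T_1,T_2:\Omega\times\Omega\to H$, $g,h:\Omega\to H$ and $\rho,\eta>0$. Put
$$F(y,x)=g(y)-\rho T_1(y,x),\qquad G(x,y)=h(x)-\eta T_2(x,y).$$
We seek $x^*,y^*\in K$ such that
$$\begin{aligned}
\langle x^*-F(y^*,x^*),v-x^*\rangle+\tfrac\kappa2\|v-x^*\|^2&\ge0,\qquad\forall v\in K,\\
\langle y^*-G(x^*,y^*),v-y^*\rangle+\tfrac\kappa2\|v-y^*\|^2&\ge0,\qquad\forall v\in K.
\end{aligned}\tag{2.1}$$

For $\kappa=1/r$, this is the system of [1], tested on all of $K$ rather than on the ranges of $g$ and $h$. The convergence proof of [1] works with the equations $x^*=P_KF(y^*,x^*)$, $y^*=P_KG(x^*,y^*)$ and with the constant $\delta$, which is available within distance $r'$ of $K$. Solutions of these equations whose arguments lie there satisfy (2.1) with $\kappa=r'/r$, that is, with $\sigma=1/\delta$. This is the value to use when comparing the results.

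If $K$ is convex, $\kappa=0$, $g=h=I$ and the $T_i$ are univariate, then (2.1) becomes the two-operator form of Verma's system:
$$x^*=P_K(y^*-\rho T_1y^*),\qquad y^*=P_K(x^*-\eta T_2x^*).\tag{2.2}$$

**Definition 2.2.** Let $A\subset\mathbb C$ be nonempty, compact and invariant under conjugation. An operator $S:\Omega\to H$ has *type $A$* if for all $u\ne u'$ there is $a\in A$ with
$$\|Su-Su'\|=|a|\,\|u-u'\|,\qquad\langle Su-Su',u-u'\rangle=(\operatorname{Re}a)\|u-u'\|^2 .$$
A bivariate operator has *type $(A,m)$* if it has type $A$ in its first variable and is $m$-Lipschitz in its second, the other variable being fixed in each case.

The main example is given by the following hypothesis.

**(H)** For $i=1,2$, the operator $T_i(\cdot,v)$ is $r_i$-strongly monotone and $\mu_i$-Lipschitz for each $v$, and $T_i(u,\cdot)$ is $\nu_i$-Lipschitz for each $u$. The operators $g,h$ are strongly monotone with constants $r_3,r_4$ and Lipschitz with constants $\mu_3,\mu_4$. Here $0<r_i\le\mu_i$ for $i=1,\dots,4$.

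**Lemma 2.1.** Let $D_i=\{z\in\mathbb C:\operatorname{Re}z\ge r_i,\ |z|\le\mu_i\}$. Under (H), $F$ has type $(D_3-\rho D_1,\rho\nu_1)$ and $G$ has type $(D_4-\eta D_2,\eta\nu_2)$.

*Proof.* This is an instance of the sum rule of [11]. Fix an increment $u\neq0$ of the first variable. Let $\gamma\in D_3$ and $t\in D_1$, with nonnegative imaginary parts, describe the increments of $g$ and $T_1$. The increment of $F$ is $\operatorname{Re}(\gamma-\rho t)\,u$ plus a vector orthogonal to $u$ of norm at most $\operatorname{Im}(\gamma-\rho\bar t)\|u\|$. It is therefore described by a point on the segment joining $\gamma-\rho\bar t$ to its conjugate. This segment lies in the convex set $D_3-\rho D_1$. The same argument applies to $G$. □

From now on, $F$ and $G$ are any operators of types $(A,m_1)$ and $(B,m_2)$. We call $(A,B,m_1,m_2,\kappa)$ the *data*, and set
$$c_i=\sigma-m_i,\qquad \ell_1=\max_{a\in A}|a|,\qquad\ell_2=\max_{b\in B}|b|,\qquad\Lambda=\max_{a\in A,\,b\in B}\frac{|ab|+\operatorname{Re}(ab)}2 .$$
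Our two conditions are
$$c_1>0,\quad c_2>0,\quad\Lambda<c_1c_2,\tag{P}$$
$$c_1>0,\quad c_2>0,\quad\ell_1\ell_2<c_1c_2.\tag{D}$$
With $c=c_1c_2$, condition (D) places $AB$ in the disk $|z|<c$. Condition (P) places it in the larger, unbounded region $(\operatorname{Im}z)^2<4c(c-\operatorname{Re}z)$.

**Definition 2.3.** The *regular region* $U_\kappa$ is the set of $w\in H$ for which some $p\in K$ satisfies
$$\langle w-p,v-p\rangle\le\tfrac\kappa2\|v-p\|^2,\qquad\forall v\in K.\tag{2.3}$$

Always $K\subset U_\kappa$. If $K$ is convex, then $U_\kappa=H$. If $K$ is $r$-prox-regular, Definition 2.1 gives $\{w:d_K(w)\le\kappa r\}\subset U_\kappa$.

To extend the projection beyond $U_\kappa$, consider the function equal to $\frac\kappa2\|\cdot\|^2$ on $K$ and to $+\infty$ elsewhere, and let $\varphi$ be its largest lower semicontinuous convex minorant. The indicator function of $\Omega$ is one such minorant, so $\varphi$ is proper and $\operatorname{dom}\varphi\subset\Omega$. Define
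$$Q=(\sigma I+\partial\varphi)^{-1}:H\to\Omega,\qquad\psi=\big(\varphi+\tfrac\sigma2\|\cdot\|^2\big)^* .$$

**Lemma 2.2.** (i) We have $Q=\nabla\psi$, and for all $w,w'\in H$,
$$\langle Qw-Qw',w-w'\rangle\ge\sigma\|Qw-Qw'\|^2,\tag{2.4}$$
$$\psi(w')\le\psi(w)+\langle Qw,w'-w\rangle+\tfrac1{2\sigma}\|w'-w\|^2.\tag{2.5}$$

(ii) If $p\in K$ satisfies (2.3), then $Qw=p$ and $P_K(w)=\{p\}$. The set $U_\kappa$ is closed.

*Proof.* Part (i) consists of the standard properties of the conjugate of a proper, lower semicontinuous, $\sigma$-strongly convex function [18, Chapter 18]. For (ii), rewrite (2.3) as
$$\tfrac\kappa2\|v\|^2\ge\tfrac\kappa2\|p\|^2+\langle w-\sigma p,v-p\rangle,\qquad\forall v\in K.$$
The right side is an affine minorant of $\varphi$ which equals $\varphi$ at $p$. Thus $w-\sigma p\in\partial\varphi(p)$, so $Qw=p$. Inequality (2.3) also gives $\|w-v\|^2\ge\|w-p\|^2+\sigma\|v-p\|^2$ on $K$. Finally, $Q$ is continuous and $K$ is closed, so (2.3) with $p=Qw$ passes to limits in $w$. □

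**Lemma 2.3.** Let $X_n,Z_n,\epsilon_n\ge0$, $M_n=\max\{X_n,Z_n\}$, $\theta\in[0,1)$, and $\gamma_n\in[0,1]$ with $\sum\gamma_n=\infty$. Suppose that
$$X_{n+1}\le(1-\gamma_n)X_n+\gamma_n(\theta M_n+\epsilon_n),\qquad Z_{n+1}\le\theta M_n+\epsilon_n .$$
If $\epsilon_n\to0$, then $M_n\to0$. If $\liminf\gamma_n>0$ and $\epsilon_n$ decays geometrically, so does $M_n$.

*Proof.* Put $k_n=1-(1-\theta)\gamma_n\ge\theta$. Then $M_{n+1}\le k_nM_n+\epsilon_n$, which proves the second claim. For the first, fix $E>0$. For large $n$ we have $\epsilon_n\le(1-\theta)E$, and subtracting $E$ from both inequalities gives $(M_{n+1}-E)_+\le k_n(M_n-E)_+$. Hence $\limsup M_n\le E$. □

## 3 Projection methods

We first record the fixed point form of the system.

**Lemma 3.1.** A pair $(x^*,y^*)\in\Omega\times\Omega$ solves (2.1) if and only if
$$x^*=QF(y^*,x^*),\qquad y^*=QG(x^*,y^*),\tag{3.1}$$
and both $F(y^*,x^*)$ and $G(x^*,y^*)$ belong to $U_\kappa$. In that case (3.1) also holds with $P_K$ in place of $Q$.

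*Proof.* Each line of (2.1) has the form (2.3). Apply Lemma 2.2(ii). □

**Algorithm 3.1** ([1]). Given $x_0,y_0\in\Omega$ and $\alpha_n,\beta_n\in[0,1]$, choose
$$\begin{aligned}
x_{n+1}&\in(1-\alpha_n)x_n+\alpha_nP_K\big(F(y_n,x_n)\big),\\
y_{n+1}&\in(1-\beta_n)x_{n+1}+\beta_nP_K\big(G(x_{n+1},y_n)\big).
\end{aligned}$$
We call a run *regular* if $F(y_n,x_n)$ and $G(x_{n+1},y_n)$ lie in $U_\kappa$ for all large $n$.

**Remark 3.1.** Some restriction of this kind is unavoidable. Take $K=\{-1,1\}\subset\mathbb R$, $\kappa<1/4$, $F(y,x)=(3y+1)/4$ and $G(x,y)=(3x+1)/4$. Then (D) holds and $(1,1)$ is the only solution of (2.1), but the run starting at $(-1,-1)$ never moves.

To remove the restriction, let $\kappa>0$. Given $w\in H$, $z\in\Omega$, $N\ge1$ and $\varepsilon\ge0$, put $q_0=z$. For $j=0,\dots,N-1$, choose $p_j\in K$ and update as follows:
$$v_j=q_j+\frac{w-q_j}\kappa,\qquad\|v_j-p_j\|^2\le d_K(v_j)^2+\varepsilon^2,\qquad q_{j+1}=\frac{jq_j+p_j}{j+1}.$$
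Write $\Pi_{N,\varepsilon}(w;z)$ for any resulting $q_N$; it lies in $\Omega$. The points $p_j$ always exist if $\varepsilon>0$. One may take $\varepsilon=0$ whenever nearest points exist, for instance in finite dimensions.

**Algorithm 3.2.** Given $x_0,y_0\in\Omega$, $\alpha_n,\beta_n\in[0,1]$, $N_n\ge1$ and $\varepsilon_n\ge0$, compute
$$\begin{aligned}
x_{n+1}&=(1-\alpha_n)x_n+\alpha_n\Pi_{N_n,\varepsilon_n}\big(F(y_n,x_n);x_n\big),\\
y_{n+1}&=(1-\beta_n)x_{n+1}+\beta_n\Pi_{N_n,\varepsilon_n}\big(G(x_{n+1},y_n);y_n\big).
\end{aligned}$$

Below, $\lesssim$ denotes an inequality up to a constant factor.

**Lemma 3.2.** Let $\kappa>0$, fix $w^*\in H$, and put $z^*=Qw^*$. Let $\chi=0$ if $w^*\in U_{\kappa'}$ for some $\kappa'\in[0,\kappa)$, and $\chi=1$ otherwise. Then
$$\|\Pi_{N,\varepsilon}(w;z)-Qw\|\lesssim\frac{\|w-w^*\|+\|z-z^*\|+\chi}{\sqrt N}+\varepsilon,$$
with a constant depending only on $K$, $\kappa$ and $w^*$.

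*Proof.* Put $q=Qw$. Since $\kappa v_j=w-\sigma q_j$, the choice of $p_j$ means that
$$\tfrac\kappa2\|v\|^2\ge\tfrac\kappa2\|p_j\|^2+\langle w-\sigma q_j,v-p_j\rangle-\tfrac\kappa2\varepsilon^2,\qquad\forall v\in K.$$
The right side minorizes $\varphi$, so its value at $v=q$ is at most $\varphi(q)$. On the other hand,
$$\tfrac\kappa2\|p_j\|^2\ge\varphi(p_j)\ge\varphi(q)+\langle w-\sigma q,p_j-q\rangle .$$
Together these give
$$\langle q_j-q,p_j-q\rangle\le\frac{\kappa\varepsilon^2}{2\sigma}.\tag{3.2}$$

Let $v^*=z^*+(w^*-z^*)/\kappa$. We claim that
$$\|p_j-z^*\|\lesssim\|v_j-v^*\|+\varepsilon+\chi.\tag{3.3}$$
If $\chi=1$, this follows from $\|p_j-k\|\le2\|v_j-k\|+\varepsilon$ for a fixed $k\in K$. If $\chi=0$, then $z^*\in K$. Comparing $p_j$ with $z^*$ and using (2.3) with $\kappa'$, we get
$$\|p_j-z^*\|^2\le2\langle v_j-z^*,p_j-z^*\rangle+\varepsilon^2\le2\|v_j-v^*\|\,\|p_j-z^*\|+\frac{\kappa'}\kappa\|p_j-z^*\|^2+\varepsilon^2,$$
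which again gives (3.3).

Put $R=\|w-w^*\|+\|z-z^*\|+\chi+\varepsilon$. We have $\|q-z^*\|\le\|w-w^*\|/\sigma$ and $\kappa(v_j-v^*)=w-w^*-\sigma(q_j-z^*)$. So (3.3) yields
$$\|p_j-q\|^2\le C(\|q_j-q\|^2+R^2)$$
for a constant $C$. Let $S_j=j^2\|q_j-q\|^2$. Then $S_1\lesssim R^2$, and for $j\ge1$, by (3.2),
$$S_{j+1}=\|j(q_j-q)+(p_j-q)\|^2\le\Big(1+\frac C{j^2}\Big)S_j+CR^2+\frac{j\kappa\varepsilon^2}\sigma .$$
Since $\prod_j(1+C/j^2)<\infty$, we obtain $S_N\lesssim NR^2+N^2\varepsilon^2$, as required. □

## 4 Main results

We prove the convergence theorem first. We then show that its conditions are exact and specialize it to prox-regular and convex sets.

**Theorem 4.1.** Let $F,G$ have types $(A,m_1),(B,m_2)$, and assume (P). Then (3.1) has exactly one solution $(x^*,y^*)\in\Omega\times\Omega$, and no other pair solves (2.1).

There is $\bar\alpha\in(0,1]$, depending only on the data and equal to $1$ if (D) holds, with the following property. Suppose that $\alpha_n,\beta_n\in[0,1]$ satisfy
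$$\alpha_n\le\bar\alpha\ \text{ for large }n,\qquad\sum_n\alpha_n=\infty,\qquad\beta_n\to1.\tag{4.1}$$

(i) Every regular run of Algorithm 3.1 converges strongly to $(x^*,y^*)$, and its limit solves (2.1). For convex $K$ this applies to every run.

(ii) If $\kappa>0$, $N_n\to\infty$ and $\varepsilon_n\to0$, then every run of Algorithm 3.2 converges strongly to $(x^*,y^*)$. In particular, it converges to the solution of (2.1) whenever one exists.

(iii) If (2.1) is solvable with $\kappa$ replaced by some $\kappa'\in[0,\kappa)$, then the requirement $N_n\to\infty$ in (ii) can be replaced by $N_n\ge N_*$, where $N_*$ does not depend on the initial points.

In (i) and (iii), convergence is R-linear if $\liminf\alpha_n>0$ and $1-\beta_n$ (and, in (iii), $\varepsilon_n$) decays geometrically.

*Proof.* In Steps 1–4, all constants depend only on the data.

*Step 1: elimination of $y$.* By (2.4), $Q$ is $1/\sigma$-Lipschitz. So for $x\in\Omega$, the map $y\mapsto QG(x,y)$ is a contraction of $\Omega$ with constant $k=m_2/\sigma<1$. Let $Y(x)$ be its fixed point, and put
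$$\Gamma x=F(Y(x),x),\qquad L=m_1+\frac{\ell_1\ell_2}{c_2},\qquad\lambda=m_1+\frac\Lambda{c_2}.$$
By (P), $0\le\lambda<\sigma$. We claim that
$$\|\Gamma x-\Gamma x'\|\le L\|x-x'\|,\qquad\langle\Gamma x-\Gamma x',x-x'\rangle\le\lambda\|x-x'\|^2.\tag{4.2}$$

Write $y=Y(x)$, $y'=Y(x')$, $u=x-x'$, $v=y-y'$, and
$$\xi_1=F(y,x)-F(y',x),\qquad\xi_2=G(x,y)-G(x',y).$$
By (2.4), $\sigma\|v\|^2\le\langle\xi_2,v\rangle+m_2\|v\|^2$, that is,
$$c_2\|v\|^2\le\langle\xi_2,v\rangle.\tag{4.3}$$
Hence $Y$ is $\ell_2/c_2$-Lipschitz, and the first inequality of (4.2) follows.

For the second, it suffices to show that $\langle\xi_1,u\rangle\le(\Lambda/c_2)\|u\|^2$. We may assume $\langle\xi_1,u\rangle>0$. Then $v\ne0$, and $\langle\xi_2,v\rangle>0$ by (4.3). Let $\vartheta_0,\vartheta_1,\vartheta_2\in[0,\pi]$ be the angles of the pairs $(u,v)$, $(\xi_1,v)$, $(\xi_2,u)$. By Definition 2.2,
$$a=\frac{\|\xi_1\|}{\|v\|}e^{i\vartheta_1}\in A,\qquad b=\frac{\|\xi_2\|}{\|u\|}e^{-i\vartheta_2}\in B.$$
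The triangle inequality for angles gives
$$0<\langle\xi_1,u\rangle\le|a|\|u\|\|v\|\cos(\vartheta_0-\vartheta_1),\qquad0<\langle\xi_2,v\rangle\le|b|\|u\|\|v\|\cos(\vartheta_0-\vartheta_2).$$
The product of the two cosines is at most $\frac12(1+\cos(\vartheta_1-\vartheta_2))$. Therefore
$$\langle\xi_1,u\rangle\langle\xi_2,v\rangle\le\frac{|ab|+\operatorname{Re}(ab)}2\|u\|^2\|v\|^2\le\Lambda\|u\|^2\|v\|^2 .$$
Together with (4.3), this proves (4.2).

*Step 2: the fixed point.* The system (3.1) says that $y^*=Y(x^*)$ and $x^*=Q\Gamma x^*$. For any $t>0$, the latter equation is equivalent to
$$x^*=(I+t\partial\varphi)^{-1}\big(x^*-t(\sigma I-\Gamma)x^*\big).$$
By (4.2), $\sigma I-\Gamma$ is strongly monotone and Lipschitz. For small $t$, the right side is thus a contraction of $\Omega$. So (3.1) has exactly one solution, and Lemma 3.1 excludes any other solution of (2.1).

*Step 3: a descent inequality.* The map $Q\Gamma$ can be expansive, so we use a Lyapunov function in place of the norm. Put $s=(\sigma-\lambda)/2$, $\hat\lambda=\lambda+s=\sigma-s$, and
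$$V(x)=\psi(\Gamma x)-\psi(\Gamma x^*)-\langle x,\Gamma x-\Gamma x^*\rangle+\hat\lambda\|x-x^*\|^2 .$$
For $x\in\Omega$, now write $u=x-x^*$, $\xi=\Gamma x-\Gamma x^*$ and $v=Q\Gamma x-x^*$. Then $V(x)=V_1+V_2$, where
$$V_1=\psi(\Gamma x)-\psi(\Gamma x^*)-\langle x^*,\xi\rangle,\qquad V_2=\hat\lambda\|u\|^2-\langle u,\xi\rangle .$$
Convexity of $\psi$ gives $0\le V_1\le\langle v,\xi\rangle$, and (4.2) gives $V_2\ge s\|u\|^2$. Since $\|v\|+\|\xi\|\lesssim\|u\|$,
$$s\|u\|^2\le V(x)\lesssim\|u\|^2.\tag{4.4}$$
By (2.4), $\langle v,\xi\rangle-\hat\lambda\|v\|^2\ge(s/\sigma)\langle v,\xi\rangle$. Hence
$$J:=\langle v,\xi\rangle-\hat\lambda\|v\|^2+V_2\ge\frac s\sigma V(x).\tag{4.5}$$

Consider a step $x^+=x+\alpha d\in\Omega$, where $d=v-u+e$ contains an error $e$, and
$$0\le\alpha\le\hat\alpha:=\frac{2\sigma s}{L^2+2\sigma s}.$$
Let $\Delta=\Gamma x^+-\Gamma x$. By (4.2), $\|\Delta\|\le\alpha L\|d\|$ and $\langle d,\Delta\rangle\le\alpha\lambda\|d\|^2$. Using (2.5), we find
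$$\begin{aligned}
V(x^+)-V(x)&\le(1-\alpha)\langle d,\Delta\rangle-\langle e,\Delta\rangle+\frac{\|\Delta\|^2}{2\sigma}-\alpha\langle d,\xi\rangle+\hat\lambda\big(2\alpha\langle u,d\rangle+\alpha^2\|d\|^2\big)\\
&\le\alpha\Big[\Big(\lambda+\alpha s+\frac{\alpha L^2}{2\sigma}\Big)\|d\|^2+2\hat\lambda\langle u,d\rangle-\langle d,\xi\rangle+L\|e\|\|d\|\Big]\\
&\le\alpha\big[\hat\lambda(\|v+e\|^2-\|u\|^2)-\langle d,\xi\rangle+L\|e\|\|d\|\big]\\
&=\alpha\big[-J+\langle2\hat\lambda v-\xi,e\rangle+\hat\lambda\|e\|^2+L\|e\|\|d\|\big].
\end{aligned}$$
The terms containing $e$ are $\lesssim\|e\|(\|u\|+\|e\|)$. By (4.4), (4.5) and Young's inequality,
$$V(x^+)\le(1-\gamma)V(x)+\gamma C_0\|e\|^2,\qquad\gamma=\frac{\alpha s}{2\sigma}.\tag{4.6}$$

*Step 4: the perturbed iteration.* Put $E_n=\|x_n-x^*\|+\|y_n-y^*\|$. Suppose that $x_n,y_n\in\Omega$ satisfy, for large $n$,
$$\begin{gathered}
x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(QF(y_n,x_n)+e_n\big),\qquad y_{n+1}=QG(x_{n+1},y_n)+e_n',\\
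\|e_n\|+\|e_n'\|\le\tau E_n+\zeta_n,\qquad 0\le\zeta_n\to0 .
\end{gathered}\tag{4.7}$$
We show that for suitable $\bar\alpha,\tau>0$, condition (4.1) implies $E_n\to0$. The decay is geometric if $\liminf\alpha_n>0$ and $\zeta_n$ decays geometrically.

Let $z_n=\|y_n-Y(x_n)\|$. By (4.4) and the Lipschitz continuity of $Y$, we have $E_n^2\lesssim V(x_n)+z_n^2$. The update of $x_n$ has the form treated in Step 3, with an error of norm at most $\ell_1z_n/\sigma+\|e_n\|$. If $\alpha_n\le\hat\alpha$, then (4.6) gives, with $\gamma_n=\alpha_ns/(2\sigma)$ and some $C_1>0$,
$$V(x_{n+1})\le(1-\gamma_n)V(x_n)+\gamma_nC_1(z_n^2+\|e_n\|^2).$$
Moreover, $\|x_{n+1}-x_n\|\lesssim\alpha_n(E_n+\|e_n\|)$, and
$$z_{n+1}\le kz_n+\frac{k\ell_2}{c_2}\|x_{n+1}-x_n\|+\|e_n'\|.\tag{4.8}$$
Since $(kz+t)^2\le kz^2+t^2/(1-k)$, it follows that
$$z_{n+1}^2\le kz_n^2+C_2\big(\alpha_n^2E_n^2+\|e_n\|^2+\|e_n'\|^2\big).$$
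Thus the inequalities of Lemma 2.3 hold for $X_n=V(x_n)$ and $Z_n=2C_1z_n^2$, with $\epsilon_n\lesssim\zeta_n^2$ and
$$\theta=\max\{\tfrac12,k\}+C_3(\bar\alpha^2+\tau^2).$$
It remains to choose $\bar\alpha\le\hat\alpha$ and $\tau$ so that $\theta<1$.

If (D) holds, a different estimate allows $\bar\alpha=1$. Choose $t>0$ with $\ell_1t<c_1$ and $\ell_2<c_2t$. Put $X_n=\|x_n-x^*\|$, $Z_n=\|y_n-y^*\|/t$, $M_n=\max\{X_n,Z_n\}$ and
$$\theta_0=\sigma^{-1}\max\{\ell_1t+m_1,\ \ell_2/t+m_2\}<1.$$
For every $\alpha_n\in[0,1]$,
$$X_{n+1}\le(1-\alpha_n)X_n+\alpha_n(\theta_0M_n+\|e_n\|),\qquad Z_{n+1}\le\theta_0(M_n+\|e_n\|)+\|e_n'\|/t .$$
So Lemma 2.3 applies for small $\tau$.

*Step 5: the two algorithms.* Constants may now depend on $K,F,G$, but not on the initial points.

For a regular run of Algorithm 3.1 and large $n$, Lemma 2.2(ii) gives the two equations in (4.7) with $e_n=0$ and
$$\|e_n'\|=(1-\beta_n)\|x_{n+1}-QG(x_{n+1},y_n)\|\lesssim(1-\beta_n)(E_n+1).$$
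Step 4 gives convergence. Since $U_\kappa$ is closed, it contains $F(y^*,x^*)$ and $G(x^*,y^*)$. By Lemma 3.1, the limit solves (2.1). This proves (i).

For Algorithm 3.2, apply Lemma 3.2 with $w^*=F(y^*,x^*)$ and with $w^*=G(x^*,y^*)$. Let $\chi$ be the larger of the two resulting values, and put
$$R_n=\frac{E_n+\chi}{\sqrt{N_n}}+\varepsilon_n .$$
The error in the first average is $\lesssim R_n$. Hence $\|x_{n+1}-x^*\|\lesssim E_n+R_n$, and the error in the second average is also $\lesssim R_n$. Consequently,
$$\|e_n\|+\|e_n'\|\lesssim R_n+(1-\beta_n)(E_n+1).$$
If $N_n\to\infty$, this gives (4.7) and proves (ii).

In (iii), the solution for $\kappa'$ also solves (2.1), so it equals $(x^*,y^*)$ and $\chi=0$. Then (4.7) holds as soon as $N_*^{-1/2}$ is a small enough multiple of $\tau$. In (i) and (iii), $\zeta_n$ is a constant multiple of $1-\beta_n$ and of $1-\beta_n+\varepsilon_n$, respectively, which gives the linear rates. □

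**Remark 4.1.** Theorem 4.1(i) contains [1, Theorem 4.1], read on the region where its constant $\delta=1/\sigma$ is valid. The estimate (4.4) of [1] applies Lipschitz continuity in the first variable with different second arguments, which amounts to $\nu_1=\nu_2=0$. The parameter conditions of [1] state that $\theta_1,\theta_2<1$, where
$$\theta_1=\delta\Big(\sqrt{1-2r_3+\mu_3^2}+\sqrt{1-2\rho r_1+\rho^2\mu_1^2}\Big)$$
and $\theta_2$ is analogous. Since $|\gamma-\rho t|\le|\gamma-1|+|1-\rho t|$, we have $\ell_i\le\sigma\theta_i$. So $\theta_1\theta_2<1$ already implies (D). The condition $\sum(1-\beta_n)<\infty$ of [1] is also relaxed to $\beta_n\to1$.

If $m_2=0$, then $k=0$ in (4.8), and the explicit value $\bar\alpha=\hat\alpha$ is admissible under (P). We have not optimized $\bar\alpha$ or $N_*$.

**Remark 4.2.** For general types, (P) does not make the system monotone in a weighted product space. On $\mathbb R$, take $F(y,x)=\max\{2y,-y/4\}$ and $G(x,y)=\max\{-2x,x/4\}$. Then $A=[-\frac14,2]$, $B=[-2,\frac14]$ and $\Lambda=\frac12$, so (P) holds for small $\kappa$. Monotonicity of $(x,y)\mapsto(t(x-F),\,y-G)$ would require both $(2t+\frac14)^2\le4t$ and $(\frac t4+2)^2\le4t$. The first forces $t<1$ and the second forces $t>1$.

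**Theorem 4.2.** Fix any data and any $r\in(0,\infty)$, and let $H=\Omega=\mathbb C^2\cong\mathbb R^4$. In each case below there are affine operators $F,G$ of the given types and a compact $r$-prox-regular set $K$, convex if $\kappa=0$, with the stated property.

(i) If (P) fails, then (2.1) has two distinct solutions. Hence Algorithm 3.1 with $\beta_n=1$ has two different constant regular runs, whatever the $\alpha_n$.

(ii) If (P) holds and (D) fails, some regular run of Algorithm 3.1 with $\alpha_n=\beta_n=1$ does not converge.

(iii) If $\kappa,c_1,c_2>0$ and $\Lambda>c_1c_2$, then (2.1) has two distinct solutions at which the values of $F$ and $G$ are at distance less than $\kappa r$ from $K$.

If the types are those of Lemma 2.1, the examples can be chosen to satisfy (H).

*Proof.* We use the operators
$$F(y,x)=ay+m_1\omega x+(0,f_1),\qquad G(x,y)=bx+m_2\omega y+(0,f_2),$$
where $a\in A$, $b\in B$, $|\omega|=1$ and $f_1,f_2\in\mathbb C$. They have the required types. In the setting of Lemma 2.1, write $a=\gamma-\rho t$ with $\gamma\in D_3$ and $t\in D_1$. Then $g(y)=\gamma y+(0,f_1)$ and $T_1(y,x)=ty-\nu_1\omega x$ satisfy (H), and $G$ is treated in the same way.

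For (i) and (ii), we take
$$K=(K_1\times\{R\})\cup(K_2\times\{-R\}),$$
where each $K_i\subset\mathbb C$ is a finite set or a circle. The points $x$ lie in the first layer and the points $y$ in the second. Choose $f_1,f_2$ so that the second coordinates of $F$ and $G$ at such pairs are $2R$ and $-2R$.

When (2.3) is tested against the opposite layer, the second coordinate contributes $-2R^2$ to the left side, while the contribution of the first is bounded independently of $R$. For large $R$, it therefore suffices to check (2.3) within each $K_i$. The set $K$ is prox-regular for some radius, and dilating $K,f_1,f_2$ makes that radius at least $r$. If $\kappa=0$, inequality (2.3) persists when $K$ is replaced by its convex hull.

(i) Take $\omega=1$. We find $(u,v)\in\mathbb C^2\setminus\{0\}$ with
$$\operatorname{Re}\big((av+m_1u)\bar u\big)\ge\sigma|u|^2,\qquad\operatorname{Re}\big((bu+m_2v)\bar v\big)\ge\sigma|v|^2.\tag{4.9}$$
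If $c_1\le0$, take $(u,v)=(1,0)$. If $c_2\le0$, take $(0,1)$. Otherwise choose $a,b$ attaining $\Lambda\ge c_1c_2>0$, and write $ab=|ab|e^{2i\vartheta}$ with $|\vartheta|<\pi/2$. Then $\Lambda=|ab|\cos^2\vartheta$. Put
$$u=1,\qquad v=\frac{be^{-i\vartheta}\cos\vartheta}{c_2}.$$
We get $\operatorname{Re}(b\bar v)=c_2|v|^2$ and $\operatorname{Re}(av)=\Lambda/c_2\ge c_1$, which is (4.9).

Now let $K_1=\{u,-u\}$ and $K_2=\{v,-v\}$. For $x^\pm=(\pm u,R)$ and $y^\pm=(\pm v,-R)$, the inequalities within the layers are exactly (4.9). So both $(x^+,y^+)$ and $(x^-,y^-)$ solve (2.1).

(ii) Choose $a,b$ with $|a|=\ell_1$ and $|b|=\ell_2$, and put $\omega=ab/|ab|$ and $v=b/c_2$. Then $\omega\ne1$, since otherwise $\Lambda=\ell_1\ell_2\ge c_1c_2$. Let $K_1,K_2$ be the circles about $0$ of radii $1$ and $|v|$, and set
$$x_n=(\omega^n,R),\qquad y_n=(v\omega^n,-R).$$
The first coordinates of $F(y_n,x_n)$ and $G(x_{n+1},y_n)$ are
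$$\Big(m_1+\frac{\ell_1\ell_2}{c_2}\Big)\omega^{n+1}\qquad\text{and}\qquad\sigma v\omega^{n+1},$$
and $m_1+\ell_1\ell_2/c_2\ge\sigma$. If $|p|=|p'|$ and $t\ge\sigma$, then
$$\langle tp-p,p'-p\rangle=\tfrac{1-t}2|p'-p|^2\le\tfrac\kappa2|p'-p|^2 .$$
By Lemma 2.2(ii), $(x_n,y_n)$ is a regular run. It does not converge.

(iii) Take $a,b,\vartheta$ and $\omega=1$ as in (i). Choose $t\in(\sigma,1)$ with $(t-m_1)(t-m_2)\le\Lambda$. For $\vartheta'\in[\vartheta,\pi/2)$, put
$$u=1,\qquad v=\frac{be^{-i\vartheta'}\cos\vartheta'}{t-m_2}.$$
Then $\operatorname{Re}((bu+m_2v)\bar v)=t|v|^2$. The number $\operatorname{Re}(av)$ equals $\Lambda/(t-m_2)$ at $\vartheta'=\vartheta$ and tends to $0$ as $\vartheta'\to\pi/2$. So we can fix $\vartheta'$ with $\operatorname{Re}((av+m_1u)\bar u)=t|u|^2$.

Let $K$ be the union of two circles of radius $r$. The first has center $(0,2r)$ and lies in the plane $\mathbb Ru\times\mathbb R$. The second has center $(0,-2r)$ and lies in $\mathbb Rv\times\mathbb R$. Each is $r$-prox-regular and their distance is at least $2r$, so $K$ is $r$-prox-regular. For small $\varepsilon>0$, it contains
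$$x^\pm=(\pm\varepsilon u,\,2r+h_1),\qquad y^\pm=(\pm\varepsilon v,\,-2r+h_2),$$
where $h_1=\sqrt{r^2-\varepsilon^2|u|^2}$ and $h_2=\sqrt{r^2-\varepsilon^2|v|^2}$.

Choose $f_1,f_2$ so that the second coordinates of $F(y^\pm,x^\pm)$ and $G(x^\pm,y^\pm)$ are $2r+th_1$ and $-2r+th_2$. Then $F(y^\pm,x^\pm)-x^\pm$ is the radial vector $(t-1)(\pm\varepsilon u,h_1)$ plus a vector of norm $O(\varepsilon)$ orthogonal to the plane of the circle. It is therefore a proximal normal of length $(1-t)r+O(\varepsilon)<\kappa r$. The same holds for $G$, and Definition 2.1 shows that both pairs solve (2.1). □

On nonconvex sets, (P) alone does not make (2.1) solvable, as $K=\{-1,1\}$ with $F=G=0$ shows. The next result gives two sufficient conditions.

**Theorem 4.3.** Let $K$ be $r$-prox-regular, let $\kappa>0$, and assume (P). There is $c_0>0$, depending only on the data, such that (2.1) has exactly one solution in each of the following cases:

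(a) (D) holds, and $F,G$ map $K\times K$ into $\{w:d_K(w)\le\kappa r\}$;

(b) some $x,y\in K$ satisfy $R:=\|F(y,x)-x\|+\|G(x,y)-y\|\le c_0r$.

In case (b), the hypothesis of Theorem 4.1(iii) also holds.

*Proof.* In case (a), any run of Algorithm 3.1 with $\alpha_n=\beta_n=1$ that starts in $K\times K$ is well defined, stays there and is regular. Apply Theorem 4.1(i).

In case (b), $Qx=x$ and $Qy=y$. The contraction estimate for $Y(x)$ gives $\|y-Y(x)\|\le R/c_2$, so $\|\Gamma x-x\|\lesssim R$. By (2.4) and (4.2),
$$\sigma\|x^*-x\|^2\le\langle\Gamma x^*-x,x^*-x\rangle\le\lambda\|x^*-x\|^2+\|\Gamma x-x\|\,\|x^*-x\|.$$
Hence $\|x^*-x\|+\|y^*-y\|\lesssim R$. It follows that $F(y^*,x^*)$ and $G(x^*,y^*)$ are at distance $\lesssim R$ from $K$. For small $c_0$, both lie in $U_{\kappa/2}$. By Lemma 2.2(ii), $(x^*,y^*)$ then solves (2.1) even with $\kappa/2$ in place of $\kappa$. □

**Theorem 4.4.** Let $K$ be closed and convex, and let $T_1,T_2:K\to H$ be $r_0$-strongly monotone and $\mu$-Lipschitz, where $0<r_0\le\mu$. Suppose that $\rho,\eta>0$ satisfy
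$$\mu^2(\rho+\eta)^2-r_0^2(\rho-\eta)^2<4r_0(\rho+\eta).\tag{4.10}$$
Then (2.2) has exactly one solution, and under (4.1), Algorithm 3.1 converges to it from every point of $K\times K$. If (4.10) fails, there are such $K,T_1,T_2$ in $\mathbb R^4$ for which (2.2) has two solutions.

*Proof.* Take $\Omega=K$ and $\kappa=m_1=m_2=0$. By Lemma 2.1, we may take $A=1-\rho D$ and $B=1-\eta D$, where $D=\{z:\operatorname{Re}z\ge r_0,\ |z|\le\mu\}$. Put
$$t=r_0+i\sqrt{\mu^2-r_0^2},\qquad z=(1-\rho t)(1-\eta\bar t).$$
For $a\in A$ and $b\in B$, we have $|a|\le|1-\rho t|$, $|b|\le|1-\eta\bar t|$ and
$$\operatorname{Re}(ab)\le1-(\rho+\eta)r_0+\rho\eta\mu^2=\operatorname{Re}z .$$
Since $z\in AB$, it follows that $2\Lambda=|z|+\operatorname{Re}z$. Thus (P) is equivalent to $(\operatorname{Im}z)^2<4(1-\operatorname{Re}z)$, that is, to
$$(\rho-\eta)^2(\mu^2-r_0^2)<4\big((\rho+\eta)r_0-\rho\eta\mu^2\big).$$
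This is (4.10). The conclusions follow from Theorems 4.1(i) and 4.2(i). □

**Remark 4.3.** For the same system, [1, Theorem 4.3] requires $\rho,\eta<2r_0/\mu^2$. With $r_0=1$ and $\mu^2=2$, this means $\rho,\eta<1$. Condition (4.10) also admits $\rho=0.1$ and $\eta=3$, for which the product $\ell_1\ell_2$ of the two Lipschitz bounds exceeds $3$.

## References

1. Wen, DJ, Long, XJ, Gong, QF: Convergence analysis of projection methods for a new system of general nonconvex variational inequalities. Fixed Point Theory Appl. **2012**, 59 (2012)
2. Verma, RU: General convergence analysis for two-step projection methods and applications to variational problems. Appl Math Lett. **18**, 1286–1292 (2005)
3. Huang, Z, Noor, MA: An explicit projection method for a system of nonlinear variational inequalities with different $(\gamma,r)$-cocoercive mappings. Appl Math Comput. **190**, 356–361 (2007)
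4. Ceng, LC, Wang, CY, Yao, JC: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math Methods Oper Res. **67**, 375–390 (2008)
5. Noor, MA, Noor, KI: Projection algorithms for solving a system of general variational inequalities. Nonlinear Anal. **70**, 2700–2706 (2009)
6. Poliquin, RA, Rockafellar, RT, Thibault, L: Local differentiability of distance functions. Trans Am Math Soc. **352**, 5231–5249 (2000)
7. Ansari, QH, Balooee, J: On a system of regularized nonconvex variational inequalities. Taiwanese J Math. **18**, 161–177 (2014)
8. Balooee, J, Cho, YJ, Kang, MK: Projection methods and a new system of extended general regularized nonconvex set-valued variational inequalities. J Appl Math. **2012**, Article ID 690648 (2012)
9. Zhao, Y, Shi, L, Chen, R: Convergence analysis of an iterative algorithm for the extended regularized nonconvex variational inequalities. J Inequal Appl. **2017**, 87 (2017)
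10. Benhadid, A: New results on projection algorithms for solving systems of general variational inequalities. Applicationes Mathematicae, Online First
11. Ryu, EK, Hannah, R, Yin, W: Scaled relative graph: nonexpansive operators via 2D Euclidean geometry. arXiv:1902.09788
12. Huang, X, Ryu, EK, Yin, W: Tight coefficients of averaged operators via scaled relative graph. arXiv:1912.01593
13. Chaffey, T, Forni, F, Sepulchre, R: Graphical nonlinear system analysis. arXiv:2107.11272
14. Fukushima, M: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math Program. **53**, 99–110 (1992)
15. Hough, M: Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104 (2026)
16. Lasry, JM, Lions, PL: A remark on regularization in Hilbert spaces. Israel J Math. **55**, 257–266 (1986)
17. Blackwell, D: An analog of the minimax theorem for vector payoffs. Pacific J Math. **6**, 1–8 (1956)
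18. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
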